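# Grinding in High Dimension: Gaussian Width and Learning Against Agents with Private Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online linear classification under the $0$–$1$ loss, in the unit ball of $\mathbb R^d$, against agents who want to be accepted and who each have their own unknown manipulation cost. We show that in high dimension the difficulty is governed by the Gaussian width $\omega$ of the set of manipulations that one agent can afford.

If manipulations have length at most $\delta$ and the true features are $\sigma$-smooth with $\sigma\le 1/(2\sqrt d)$, the minimax Stackelberg regret is $\Theta\big(\frac T\sigma\min\{\sigma,\delta,\omega/\sqrt{\ln T}\}\big)$. This holds for all horizons from a polynomial in $d,1/\sigma,1/\delta,1/\omega$ up to $e^{d/8}/8$.

Without smoothness, we compete with the best classifier at margin $\gamma$. Our Gaussian Grinding Algorithm reaches any fixed average regret within $\mathrm{poly}(1/\gamma)\exp(O(\omega^2/\gamma^2))$ rounds in every dimension, with no oracle and no knowledge of $\delta$ or $\omega$. For $\gamma\le 1/3$ and high dimension, the exponent is optimal up to a constant factor. For fixed $\gamma\le1/3$ and oblivious sequences we also find the constant: if each agent has $k\le d$ private directions of manipulation, of fixed length $\delta\in(2\gamma,1]$, learning takes $k^{\delta^2/(4\gamma^2)+o(1)}$ rounds.

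## 1 Introduction

People who are scored by a classifier adjust their features, and they do not all have the same means of doing so. Think of a lender whose rule uses thousands of features. One applicant can shift balances between accounts, a second can have a relative co-sign, and a third can delay a purchase. Each of these actions changes many features at once. The lender sees the resulting application, but not the actions that were available or their cost.

Chen, Liu and Podimata [10] modeled this situation through *$\delta$-bounded* agents, about whom the learner knows only that they move by at most $\delta$. Their Grinding Algorithm cuts the space of classifiers according to the observed reports. Its guarantee requires the value of $\delta$ and an oracle for certain observation probabilities, and it depends on the volume of the smallest piece produced. This leaves a basic question open: when can a high-dimensional classifier be learned against private costs in a reasonable number of rounds?

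The radius alone cannot answer this. It records how far an agent can move, but not in how many ways. We show that the missing parameter is the Gaussian width of his set of affordable moves. Only individual widths enter our bounds, so the population as a whole may be able to move in every direction.

### 1.1 Our Results and Techniques

Our agents get value $1$ from acceptance and pay an arbitrary private cost. Agents of both labels manipulate, and all features and reports lie in the unit ball.

**The minimax Stackelberg regret.** Suppose that every one-dimensional projection of the true features has density at most $1/\sigma$, with $\sigma\le1/(2\sqrt d)$. For horizons between polynomial and exponential, the minimax regret is
$$\Theta\Big(\frac T\sigma\,\min\Big\{\sigma,\ \delta,\ \frac{\omega}{\sqrt{\ln T}}\Big\}\Big),$$
with absolute constants (Corollary 4.3). A learner who ignores manipulation pays for the radius $\delta$. In $T$ rounds she can replace that radius by $\omega/\sqrt{\ln T}$, and by nothing of smaller order.

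**A dimension-free algorithm.** Against an adaptive adversary, and relative to any fixed classifier evaluated at margin $\gamma$, Gaussian Grinding has regret
$$\tilde O\big(T^{3/4}/\gamma\big)+20\,T^{1-\gamma^2/(2048\delta^2)}\qquad\text{once }\ln T\ge(32\omega/\gamma)^2$$
(Theorem 4.1). Its only inputs are $T$ and $\gamma$, and it extends to kernels with Lipschitz feature maps. For example, if every agent has a weighted $\ell_1$ cost in his own unknown basis and $\delta/\gamma$ is bounded, then $\mathrm{poly}(d,1/\gamma,1/\varepsilon)$ rounds give average regret $\varepsilon$. For oblivious sequences, a polynomial-time variant has a similar guarantee. It loses a factor $O(1/\gamma)$ on the comparator's loss and $\mathrm{poly}(d,1/\gamma)$ on the $T^{3/4}$ term (Theorem 5.2).

**Sharp learning times.** Fix $\gamma\le1/3$ and consider oblivious sequences. As $\omega\to\infty$ with $d/\omega^2\to\infty$, learning takes $\exp((1+o(1))\omega^2/(8\gamma^2))$ rounds. Width is also decisive for each individual shape. Take any symmetric convex set, in dimension $d\ge1+64\omega^2/\gamma^2$, and let each agent rotate it and add one direction of length $3\gamma$. Learning then takes $\exp(\Theta(\omega^2))$ rounds (Theorem 5.1).

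**Techniques.** Adding Gaussian noise of scale $s$ to the weights changes what an agent can gain from manipulation by about $s\omega$. A pure-noise classifier can be reweighted to imitate the noisy version of any classifier, at a variance cost of $e^{1/s^2}$. This suggests $s\approx1/\sqrt{\ln T}$.

The obstacle is that the noise also changes the score of the true features by about $s$, which may far exceed $\gamma$, $\sigma$ and $\delta$. We cancel this change exactly, using a random threshold and the fact that rejected agents report truthfully. We then remove the dimension by showing that the same random classifiers draw out reports that expose any large error in our discretization.

### 1.2 Related Work

Strategic classification was formulated by Hardt et al. [15]. Dong et al. [12] studied its online version with unknown costs, using values linear in the score, convex surrogate losses and manipulation by negative agents only. For the $0$–$1$ loss, Ahmadi et al. [1] and Shen et al. [21] give mistake bounds when agents share a cost of known form, and [1] also allows Euclidean radii that differ by less than the margin. Another line of work describes manipulation by a graph [2, 11, 16].

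When the shape of the cost varies between agents, the closest results are negative. Sundaram et al. [22] show that instance-wise norms can make the strategic VC dimension infinite. Shao, Blum and Montasser [20] prove lower bounds essentially linear in the number of hypotheses. Our lower bounds use a geometric form of their idea of hiding one good hypothesis. Related exponential lower bounds for Stackelberg games appear in [24], and the general performative regret bounds of [17] degrade with the dimension. To our knowledge, neither tight high-dimensional rates nor dimension-free $0$–$1$ guarantees were known for private cost shapes.

We borrow several tools. The three-way split along a report comes from [10], and our weighting of the pieces follows the experts construction of Ben-David, Pál and Shalev-Shwartz [5]. Hutton, Melrod and Shao [16] build estimators from rejected agents when the graph is known. Gaussian perturbations and random hyperplanes are standard in margin theory [18, 7]. Our two ways of making halfspaces learnable online are also standard: margins [5, 19] and smoothness [14], the latter in the directional form of [6].

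## 2 Model

Let $B$ be the Euclidean unit ball of $\mathbb R^d$. A classifier $\alpha=(w,\theta)\in\mathbb R^d\times\mathbb R$ *accepts* $z$ if $\langle w,z\rangle\ge\theta$. Positive rescaling changes nothing, so this is equivalent to the action set $[-1,1]^{d+1}$ of [10]. Round $t\in[T]$ proceeds as follows.

1. The adversary, knowing the past, picks features $x_t$, a label $y_t\in\{\pm1\}$ and a cost $c_t:\mathbb R^d\to[0,\infty]$. These are hidden from the learner.
2. The learner draws a classifier $\alpha_t$ and announces it.
3. The agent reports a point $z_t$ maximizing $\mathbb 1\{\alpha_t\text{ accepts }z\}-c_t(z-x_t)$.
4. The learner sees $z_t$ and $y_t$. She incurs loss $1$ if she accepted a negative agent or rejected a positive one.

Costs are lower semicontinuous and vanish exactly at $0$. Ties are broken in favor of acceptance, and then by a fixed rule. The agent's *manipulation set* is $K_t=\{v:c_t(v)\le1\}$, and we assume $x_t+K_t\subseteq B$. Write
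$$h_K(w)=\max_{v\in K}\langle w,v\rangle,\qquad h_t=h_{K_t},\qquad H_t(w)=\langle w,x_t\rangle+h_t(w).$$
Thus $H_t(w)$ is the best score the agent can reach. Both $h_t$ and $H_t$ are convex and subadditive, and $H_t$ is $1$-Lipschitz. Our upper bounds use only two consequences of rationality.

- **(R1)** The agent is accepted if and only if $H_t(w)\ge\theta$.
- **(R2)** His report lies in $x_t+K_t$, and it equals $x_t$ if he is rejected.

Throughout, $\xi$ is a standard Gaussian vector and $C$ is an absolute constant that may change between lines.

**Definition 2.1 (Radius and Width).** The *radius* of agent $t$ is $\delta_t=\max_{v\in K_t}\|v\|$. His *width* is $\omega_t=\omega(K_t)$, where $\omega(K)=\mathbb E\,h_K(\xi)$.

Since $h_t(\xi)\ge\langle\xi,v\rangle_+$ for each $v\in K_t$, we have $\delta_t\le\sqrt{2\pi}\,\omega_t$. A *lever* of length $\|v\|$ is a segment $[-v,v]$. *Adding* it to $K$ gives $\mathrm{conv}(K\cup\{\pm v\})$ and increases the width by at most $\|v\|$. For an agent of radius $\delta$, standard estimates give the following.

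| Manipulation set | Width at most |
|---|---|
| Within the convex hull of $k$ levers | $\delta\sqrt{2\ln 2k}$ |
| Weighted $\ell_1$ ball in any basis | $\delta\sqrt{2\ln 2d}$ |
| Within a $k$-dimensional subspace | $\delta\sqrt k$ |
| At most $k$ features changed | $\delta\sqrt{2k\ln 2d}$ |
| Arbitrary | $\delta\sqrt d$ |

## 3 Regret Notions and Lower Bounds

Let $\ell_t(\alpha)$ be the loss of $\alpha$ when agent $t$ best-responds to it. Define its *margin* as $m_t(\alpha)=y_t(H_t(w)-\theta)$. By (R1),
$$\mathbb 1\{m_t(\alpha)<0\}\le\ell_t(\alpha)\le\mathbb 1\{m_t(\alpha)\le0\}.$$

**Definition 3.1 (Stackelberg Regret).** $\mathcal R(T)=\mathbb E\big[\sum_t\ell_t(\alpha_t)-\min_\alpha\sum_t\ell_t(\alpha)\big]$.

An unrestricted adversary makes $\mathcal R(T)$ linear even without manipulation. We therefore either smooth the adversary or require a margin from the comparator.

**Definition 3.2 (Smooth Adversary).** Let $\sigma\in(0,1]$. An adversary is *$\sigma$-smooth* if, conditionally on the past and on $(y_t,c_t)$, the variable $\langle w,x_t\rangle$ has density at most $1/\sigma$ for every unit vector $w$.

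**Definition 3.3 (Margin Regret).** For $\gamma\in(0,1]$, let $\ell_t^\gamma(\alpha)=\mathbb 1\{m_t(\alpha)<\gamma\}$ and
$$\mathcal R_\gamma(T)=\sup_{\alpha^*\in B\times\mathbb R}\mathbb E\sum_{t=1}^T\big(\ell_t(\alpha_t)-\ell^\gamma_t(\alpha^*)\big).$$

For an *oblivious* sequence, meaning one fixed in advance, this compares with the best classifier in hindsight. Clipping $\theta^*$ to $[-2,2]$ does not change $\ell_t^\gamma$, so we always take $|\theta^*|\le2$.

**Definition 3.4 (Learning Time).** Given $\gamma$, $\varepsilon$ and a family $\mathcal K$ of subsets of $\mathbb R^d$, let $T^*(\mathcal K)$ be the least $T$ for which some learner guarantees $\mathcal R_\gamma(T)\le\varepsilon T$ on every oblivious sequence with all $K_t\in\mathcal K$. Let $\mathcal W_\omega$ be the family of all manipulation sets of width at most $\omega$.

For given $\sigma,\delta,\omega>0$ and $T\ge2$, put
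$$\rho=\min\{\sigma,\ \delta,\ \omega/\sqrt{\ln T}\}.$$

**Theorem 3.1.** *Let $d\ge8\ln(8T)$ and $\sigma\le1/(2\sqrt d)$. For every learner there is a $\sigma$-smooth i.i.d. population with norm costs, radii at most $\delta$ and widths at most $\omega$, on which $\mathcal R(T)\ge\rho T/(160\sigma)$.*

**Theorem 3.2.** *Let $\gamma\le1/3$ and $\varepsilon\le1/4$.*

*(a) If $\omega>3\gamma$ and $d\ge\omega^2/\gamma^2$, then*
$$T^*(\mathcal W_\omega)\ge\frac18\exp\left(\frac{(\omega-3\gamma)^2}{2(2\gamma+\omega/\sqrt d)^2}\right).$$

*(b) Let $K\subseteq B$ be any origin-symmetric compact convex set of radius $\delta$ and width $\omega>0$, with $d\ge1+64\omega^2/\gamma^2$. Let $\mathcal O(K)$ consist of the rotations of $K$, with or without one added lever of length $3\gamma$. Then*
$$T^*(\mathcal O(K))\ge\frac1{12}\exp\left(\frac{\omega^2}{2\delta^2+72\gamma^2}\right).$$

In both proofs, the positive agents have one extra lever in a secret direction. They use it only when it beats all their other moves. Against a classifier chosen without knowledge of the secret, a wide set almost always offers something better, so the two labels behave identically. The proofs are in Appendix A.

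## 4 The Gaussian Grinding Algorithm

**Overview.** The algorithm maintains weighted *cells*. A cell has a region $Q\subseteq B$, a center $w\in B$ and a threshold $\theta$. In most rounds the learner deploys $(w,\theta)$ for a random cell. With probability $p$ she deploys a *probe* instead, and one probe yields a loss estimate for every cell. After each round she cuts every cell along the report.

Fix $s=2/\sqrt{\ln T}$, so that $e^{1/s^2}=T^{1/4}$. Let $\kappa\in(0,1/2]$ and $p,\eta\in(0,1]$ be parameters, and put $V=10T^{1/4}/(p\kappa)$.

**Definition 4.1 (Probe and Loss Estimate).** A *probe* is a classifier $(g,\tau)$ with independent $g\sim N(0,s^2I)$ and $\tau\sim\mathrm{Unif}[-5,5]$. For $(w,\theta)\in B\times[-2,2]$, define
$$\Lambda_w(g)=\exp\left(\frac{\langle g,w\rangle-\|w\|^2/2}{s^2}\right).$$
If round $t$ is a probe and the agent is rejected, let
$$X_t(w,\theta)=\frac{10\,\Lambda_w(g)}{p\kappa}\ \mathbb 1\big\{\kappa<y_t\big(\tau-\langle g-w,z_t\rangle-\theta\big)\le2\kappa\big\}.$$
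Otherwise let $X_t(w,\theta)=0$. The *loss estimate* is
$$\hat\ell_t(w,\theta)=\mathbb 1\{y_t=-1\}+y_t\min\{X_t(w,\theta),1/\eta\}.$$

The factor $\Lambda_w$ makes $g$ behave like $w+s\xi$. The term $\langle g-w,z_t\rangle$ removes the effect of the noise on the true features. Everything here is observed, so no oracle is needed.

**Definition 4.2 (Upper, Middle and Lower Parts).** Given a report $z$, the *middle part* of a cell has region $\{w'\in Q:|\langle w'-w,z\rangle|\le\kappa\}$ and keeps the center $w$. The *upper* and *lower parts* have regions $\{w'\in Q:\pm\langle w'-w,z\rangle>\kappa\}$, and their centers *move* to the Euclidean projections of $w\pm\kappa z$ onto $B$. All three parts keep the threshold.

**Algorithm 1** Gaussian Grinding, with inputs $T$ and $\gamma$

1. Set $\kappa=\gamma/8$, $\ p=\min\{1,\kappa^{-1}T^{-1/4}(\ln T)^{1/3}\}$, $\ J=2\kappa^{-2}\ln T$ and $\eta=\min\{1,\sqrt{J/(VT)}\}$.
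2. For each $\theta\in\kappa\mathbb Z\cap[-2,2]$, create a cell with region $B$, center $0$ and threshold $\theta$. Give the cells equal weights summing to $1$.
3. For $t=1,\dots,T$:
   - With probability $p$, deploy a probe. Otherwise draw a cell with probability proportional to its weight and deploy its $(w,\theta)$.
   - Observe $z_t$ and $y_t$. Multiply each cell's weight by $\exp(-\eta\hat\ell_t(w,\theta))$.
   - Replace each cell by its upper, middle and lower parts, with fractions $1/T$, $1-2/T$ and $1/T$ of its weight.
   - Discard the cells whose centers have moved more than $\kappa^{-2}$ times.

The regions are needed only in the analysis. There are at most $(5/\kappa)(2T+1)^{1/\kappa^2}$ cells, so the running time is $d\,T^{O(1/\gamma^2)}$.

The guarantee charges each agent separately, through the quantity
$$\psi_t=\exp\left(-\frac{\big(\gamma\sqrt{\ln T}/16-\omega_t\big)_+^2}{2\delta_t^2}\right),\qquad\text{with }\psi_t=0\text{ if }\delta_t=0.$$

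**Theorem 4.1.** *For every $d$, every $T\ge2$, every $\gamma\in(0,1]$ and every adaptive adversary, Algorithm 1 satisfies*
$$\mathcal R_\gamma(T)\le\frac{C}{\gamma}\,T^{3/4}(\ln T)^{1/3}+20\,\mathbb E\sum_{t=1}^T\psi_t .$$
*In particular, if all radii are at most $\delta$ and all widths are at most $\omega$, then $\mathcal R_\gamma(T)\le\varepsilon T$ for $\varepsilon\in(0,1)$ whenever*
$$\ln T\ge C\left(\ln\frac2{\gamma\varepsilon}+\frac{\omega^2+\delta^2\ln(2/\varepsilon)}{\gamma^2}\right).$$

The full proof is in Appendix B.

*Proof Sketch.* The estimate is nearly unbiased for a smoothed loss in which the noise acts on the manipulation but not on the true features. The learner therefore does almost as well as the cell whose region contains the comparator $w^*$. The center $w_t$ of that cell moves at most $\kappa^{-2}$ times, as in the Perceptron.

This does not yet suffice, because $w_t$ and $w^*$ might agree on the observed reports and disagree on reports the agent could have made. If they do, a probe resembling $\pm(w^*-w_t)$ draws out such a report and forces a move. A probe does this with probability $\Omega(\kappa T^{-1/8})$ in any dimension, so these rounds are rare. ∎

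Against a smooth adversary, the same estimate on a fixed net controls the Stackelberg regret itself.

**Theorem 4.2.** *For all $d,\sigma,\delta,\omega$ and $T\ge2$, there is a learner such that, against every adaptive $\sigma$-smooth adversary with radii at most $\delta$ and widths at most $\omega$,*
$$\mathcal R(T)\le\frac{8\rho T}{\sigma}+C\sqrt{d/\sigma}\;T^{5/6}.$$

Together with Theorem 3.1, this determines the rate.

**Corollary 4.3.** *If $\sigma\le1/(2\sqrt d)$ and $(d\sigma/\rho^2)^3\le T\le e^{d/8}/8$, the minimax Stackelberg regret against these adversaries is $\Theta(\rho T/\sigma)$.*

Because Theorem 4.1 does not involve $d$, it also applies to nonlinear classifiers.

**Corollary 4.4.** *Let $\Phi$ be a known $L$-Lipschitz map from $B$ into the unit ball of a Hilbert space. Suppose that classifiers accept $z$ when $\langle w,\Phi(z)\rangle\ge\theta$, and that margins are measured with these scores. Then some learner achieves the bound of Theorem 4.1 on $\mathcal R_\gamma(T)$, with $(\gamma,\delta_t,\omega_t)$ replaced by $(\gamma/2,L\delta_t,L\omega_t)$ on the right-hand side.*

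## 5 Sharp Learning Times and an Efficient Variant

For fixed $\gamma$ we can determine the leading constant in the exponent. Let $\mathcal L_{k,\delta}$ be the family of manipulation sets contained in the convex hull of $k$ levers of length at most $\delta$.

**Theorem 5.1.** *Fix $\gamma\le1/3$ and $\varepsilon\le1/4$.*

*(a) As $\omega\to\infty$ with $d/\omega^2\to\infty$, we have $\ln T^*(\mathcal W_\omega)=(1+o(1))\,\omega^2/(8\gamma^2)$.*

*(b) Fix $\delta\in(2\gamma,1]$. As $k\to\infty$ with $d\ge k$, we have $T^*(\mathcal L_{k,\delta})=k^{\delta^2/(4\gamma^2)+o(1)}$.*

*(c) For any sequence of sets $K$ satisfying the assumptions of Theorem 3.2(b), with $\omega(K)\to\infty$, we have $\ln T^*(\mathcal O(K))=\Theta(\omega(K)^2)$. Hence the learning time is polynomial in $d$ exactly when $\omega(K)=O(\sqrt{\ln d})$.*

The upper bounds here come from running EXP3 on a list of random classifiers. Its bound is exponential in $1/\gamma^2$ even when $\omega=0$, so it does not replace Algorithm 1.

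For small $\gamma$, Algorithm 1 needs few rounds but much computation. The computation can be avoided when the comparator makes few errors. Let $\mathrm{OPT}_\gamma=\min_{\alpha\in B\times\mathbb R}\sum_t\ell^\gamma_t(\alpha)$.

**Theorem 5.2.** *Let $T\ge2$ and $\gamma\in(0,1]$. There is a learner using $O(dT^{1/4})$ arithmetic operations and random draws per round with the following guarantee. On every oblivious sequence with all $\omega_t\le\gamma\sqrt{\ln T}/16$,*
$$\mathbb E\sum_t\ell_t(\alpha_t)\le\frac{16}{\gamma}\,\mathrm{OPT}_\gamma+40\sum_t\psi_t+\frac{C\,d^{3/2}}{\gamma^2}\,T^{3/4}.$$

The hinge loss of a manipulating positive agent is not convex in $w$. The proof constructs a short random list of convex upper bounds on the loss, one of which is small at the comparator. Both theorems are proved in Appendix C.

## 6 Discussion and Open Questions

Our results separate two cost families that are often studied together. At fixed margin, costs of $\ell_1$ type can be learned in polynomially many rounds even if every agent has his own basis. Euclidean costs require exponentially many rounds once the positive agents have a single unknown shortcut.

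Several questions remain. We have not determined the best power of $T$ in the margin regret after the learning time has passed, and we do not know whether it must approach $1$ as $\delta/\gamma$ grows. The constant $1/8$ in Theorem 5.1 is proved only for fixed $\gamma$. Our lower bounds concern learners who deploy linear classifiers, and nonlinear probes could be more informative. Finally, our agents care only about acceptance. For the more general values allowed in [10], (R1) and (R2) can fail, and a different estimate seems necessary.

## Appendix A Supplementary Material for Section 3

We use two standard facts.

- **(F1)** If $f$ is $L$-Lipschitz and $u\ge0$, then $\Pr[f(\xi)\ge\mathbb Ef(\xi)+u]\le e^{-u^2/(2L^2)}$ [8, Theorem 5.6]. Also $\sqrt{d-1}\le\mathbb E\|\xi\|\le\sqrt d$, since $\mathrm{Var}\|\xi\|\le1$ by the Gaussian Poincaré inequality.
- **(F2)** If $e$ is uniform on the unit sphere and $0\le u<1$, then $\Pr[e_1\ge u]\le e^{-du^2/2}$ [4, Lemma 2.2].

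### A.1 Hiding a Lever

Fix an origin-symmetric compact convex set $K$, a length $a>0$ and a law for the features. Draw a secret unit vector $u$ uniformly. In each round, independently draw $x_t$, a uniform label $y_t$ and a uniform rotation $O_t$. Set
$$K_t=O_tK\ \text{ if }y_t=-1,\qquad K_t=\mathrm{conv}(O_tK\cup\{\pm au\})\ \text{ if }y_t=+1.$$
The cost is the gauge $c_t(v)=\inf\{\lambda>0:v\in\lambda K_t\}$.

Call round $t$ *exposing* if the deployed weight vector $w$ is nonzero and $a|\langle w,u\rangle|\ge h_{O_tK}(w)$. For independent uniform unit vectors $e,e'$, let
$$\mu=\Pr\big[h_K(e)\le a|e'_1|\big].$$

**Lemma A.1.** *For every learner, the probability that one of the first $T$ rounds is exposing is at most $T\mu$. Conditionally on $u$, the past, $\alpha_t$, $x_t$ and $O_t$, a non-exposing round is a mistake with probability $1/2$.*

*Proof.* We first show that in a non-exposing round the extra lever does not change the report. This is clear if $w=0$ or if $x_t$ is accepted. Otherwise let $b=\theta-\langle w,x_t\rangle>0$ and $h=h_{O_tK}(w)>a|\langle w,u\rangle|$. With or without the lever, the maximum of $\langle w,\cdot\rangle$ is $h$, and it is attained on the same face $F$. In both cases the agent stays put if $b>h$, and otherwise his cheapest successful moves form the set $(b/h)F$. So the report does not depend on $y_t$, which proves the second claim.

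For the first claim, couple the interaction with one in which nobody has the extra lever. The two coincide up to and including the choice of classifier in the first exposing round. In the second interaction, $u$, $O_t$ and $\alpha_t$ are independent, so each round is exposing with probability at most $\mu$. ∎

### A.2 Missing Proofs from Section 3

*Proof of Theorem 3.1.* Take
$$a=\rho/5,\qquad r=a\sqrt{2\ln(8T)/d}\le a/2,\qquad K=rB.$$
Draw $x_t$ uniformly from the ball of radius $\sigma\sqrt d\le1/2$.

This population is admissible. All reachable points lie in $B$, and the radii are at most $a\le\delta$. The widths are at most
$$r\sqrt d+a=a\big(\sqrt{2\ln(8T)}+1\big)\le5a\sqrt{\ln T}\le\omega.$$
Each unit projection of $x_t$ has density at most
$$\frac{\Gamma(d/2+1)}{\sqrt\pi\,\Gamma((d+1)/2)\,\sigma\sqrt d}\le\frac1\sigma\sqrt{\frac{d+1}{2\pi d}}\le\frac1\sigma.$$

Let $1/2-\Delta$ be the infimum of the expected loss of a fixed classifier, given $u$. By symmetry, $\Delta$ does not depend on $u$. The classifier $(u,\theta)$ has expected loss
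$$\tfrac12-\tfrac12\Pr\big[\theta-a\le\langle u,x_t\rangle<\theta-r\big].$$
The variable $\langle u,x_t\rangle$ is centered with variance at most $\sigma^2$, so it lies in $[-2\sigma,2\sigma)$ with probability at least $3/4$. That interval is covered by at most $9\sigma/a$ half-open intervals of length $a/2$. Hence $\Delta\ge a/(24\sigma)$.

By (F2), $\mu\le2e^{-dr^2/(2a^2)}=1/(4T)$. By Lemma A.1, each round is exposing with probability at most $1/4$. Since $K$ is a ball, exposure depends only on $\alpha_t$ and $u$. Given these and the past, the expected loss is $1/2$ in a non-exposing round and at least $1/2-\Delta$ otherwise. The regret, averaged over $u$, is therefore at least $\frac34\Delta T\ge\rho T/(160\sigma)$. Some $u$ attains this bound. ∎

**Lemma A.2.** *In the construction of Section A.1, take $x_t=0$, $K\subseteq B$ and $2\gamma<a\le1$. Suppose that $\Pr[h_K(e)>a-2\gamma]\le1/8$ and $\varepsilon\le1/4$. Then every family containing all the sets of the construction has learning time greater than $1/(4\mu)$.*

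*Proof.* Let $T\le1/(4\mu)$. By Lemma A.1, the learner makes at least $3T/8$ mistakes in expectation. The comparator $(u,a-\gamma)$ has margin at least $\gamma$ on every positive agent. It fails on a negative agent only if $h_{O_tK}(u)>a-2\gamma$, so its expected margin loss is at most $T/16$. Hence some fixed sequence has $\mathcal R_\gamma(T)\ge5T/16>\varepsilon T$. ∎

Two estimates help to apply this lemma. Since $\omega(K)=\mathbb E\|\xi\|\cdot\mathbb Eh_K(e)$, Markov's inequality gives
$$\Pr[h_K(e)>a-2\gamma]\le\frac{\omega(K)}{(a-2\gamma)\sqrt{d-1}}.\tag{1}$$
Next, write $e=\xi/\|\xi\|$ and $e'=\xi'/\|\xi'\|$ with independent standard Gaussians. For $\nu\in(0,1]$, the function $\|\xi\|-(1+\nu)\|\xi'\|$ is $\sqrt5$-Lipschitz and has mean at most $-\nu\sqrt{d-1}$. By (F1),
$$\mu\le e^{-\nu^2(d-1)/10}+\Pr\big[h_K(\xi)\le(1+\nu)a|\xi_1'|\big].\tag{2}$$

*Proof of Theorem 3.2.* (a) Take $K=rB$ with $r=(\omega-3\gamma)/\sqrt d\le\gamma$, and take $a=2\gamma+r\le3\gamma$. The widths are at most $r\sqrt d+a\le\omega$, and $h_K(e)=a-2\gamma$ always. By (F2), $\mu\le2\exp(-(\omega-3\gamma)^2/(2a^2))$. Now apply Lemma A.2 and use $a\le2\gamma+\omega/\sqrt d$.

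(b) Take $a=3\gamma$. By (1), Lemma A.2 applies. Each of the functions $h_K(\xi)\pm2a\xi'_1$ has mean $\omega$ and is $\sqrt{\delta^2+36\gamma^2}$-Lipschitz. So (2) with $\nu=1$ and (F1) give
$$\mu\le e^{-(d-1)/10}+2e^{-\omega^2/(2\delta^2+72\gamma^2)}\le3e^{-\omega^2/(2\delta^2+72\gamma^2)}.\qquad∎$$

## Appendix B Supplementary Material for Section 4

### B.1 The Loss Estimate

**Lemma B.1 (Change of Measure).** *Let $w\in B$ and let $s>0$ be arbitrary. If $\Pr[w+s\xi\in A]\ge3/4$, then $\Pr[s\xi\in A]\ge\frac14e^{-1/(2s^2)}$.*

*Proof.* The function $\Lambda_w$ is the density of $w+s\xi$ with respect to the law of $s\xi$. Hence
$$\Pr[s\xi\in A]=\mathbb E\Big[\mathbb 1\{w+s\xi\in A\}\,e^{-\|w\|^2/(2s^2)-\langle w,\xi\rangle/s}\Big].$$
With probability at least $1/4$, we have both $w+s\xi\in A$ and $\langle w,\xi\rangle\le0$. ∎

Now let $s=2/\sqrt{\ln T}$ and fix agent $t$. Define the *distortion*
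$$D_t=s\max_{v\in K_t}|\langle\xi,v\rangle|=s\max\{h_t(\xi),h_t(-\xi)\}.$$
The function $h_t$ is nonnegative and $\delta_t$-Lipschitz, so (F1) gives
$$\mathbb E_\xi D_t\le2s\omega_t,\qquad\Pr_\xi[D_t>u]\le2\exp\left(-\frac{(u/s-\omega_t)_+^2}{2\delta_t^2}\right),\qquad\Pr_\xi\big[|s\langle\xi,x_t\rangle|>2\big]\le\frac2{\sqrt T}.\tag{3}$$

For $\alpha=(w,\theta)$, let $S=\langle w,x_t\rangle+h_t(w+s\xi)$, and let $U$ be uniform on $(\kappa,2\kappa]$. The *smoothed loss* is
$$\bar\ell_t(\alpha)=\Pr_{\xi,U}\big[y_t(S-\theta)<U\big].$$
Since $|S-H_t(w)|\le D_t$,
$$\Pr_\xi\big[m_t(\alpha)+D_t\le\kappa\big]\le\bar\ell_t(\alpha)\le\Pr_\xi\big[m_t(\alpha)-D_t<2\kappa\big].\tag{4}$$

Let $\mathbb E_t$ denote expectation given the past and agent $t$. Put $\beta=\eta V+2/\sqrt T$.

**Lemma B.2 (First and Second Moments).** *For every $\alpha\in B\times[-2,2]$,*
$$|\eta\hat\ell_t(\alpha)|\le1,\qquad\big|\mathbb E_t\hat\ell_t(\alpha)-\bar\ell_t(\alpha)\big|\le\beta,\qquad\mathbb E_t\big[\hat\ell_t(\alpha)^2\big]\le2V.$$

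*Proof.* The first claim follows from the truncation and $\eta\le1$.

By (R2), we may replace $z_t$ by $x_t$ in $X_t$. Put $u=\tau-\langle g-w,x_t\rangle$. By (R1), the probe rejects exactly when $u>\langle w,x_t\rangle+h_t(g)$. The factor $\Lambda_w$ changes the law of $g$ to that of $w+s\xi$, and $\tau$ has density $1/10$. With $I=\theta+y_t(\kappa,2\kappa]\subseteq[-3,3]$, we obtain
$$\mathbb E_tX_t=\mathbb E_\xi\ \frac1\kappa\int_I\mathbb 1\{u>S\}\,\mathbb 1\big\{|u+s\langle\xi,x_t\rangle|\le5\big\}\,du.$$
By (3), dropping the last indicator changes this by at most $2/\sqrt T$. What remains is $P=\Pr[\theta+y_tU>S]$. Since $U$ has no atoms, $\bar\ell_t(\alpha)=\mathbb 1\{y_t=-1\}+y_tP$.

Given $g$, the event $u\in I$ has probability at most $\kappa/10$. Also $\mathbb E\Lambda_w(g)^2=e^{\|w\|^2/s^2}\le T^{1/4}$. Thus
$$\mathbb E_tX_t^2\le\Big(\frac{10}{p\kappa}\Big)^2\cdot p\cdot\frac\kappa{10}\cdot T^{1/4}=V.$$
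Truncation changes the mean by $\mathbb E_t(X_t-1/\eta)_+\le\eta V$, which gives the second claim. The third follows from $\hat\ell_t^{\,2}\le1+X_t^2$ and $V\ge1$. ∎

### B.2 Following the Comparator

**Lemma B.3 (Probes Find Witnesses).** *Let $T\ge256$ and $e\in B$. Suppose that $\Pr_\xi[D_t>\kappa]\le1/8$, and that $|\langle e,z\rangle|>4\kappa$ for some $z\in x_t+K_t$. Then a probe produces a report with $|\langle e,z_t\rangle|>\kappa$ with probability at least $\kappa T^{-1/8}/40$.*

*Proof.* Replacing $e$ by $-e$ if necessary, assume that $H_t(e)>4\kappa$. Let
$$A=\Big\{g:\ \max_{v\in K_t}|\langle g-e,v\rangle|\le\kappa\ \text{ and }\ |\langle g-e,x_t\rangle|\le2\Big\}.$$
By the assumption and (3), $\Pr[e+s\xi\in A]\ge3/4$. By Lemma B.1, the probe has $g\in A$ with probability at least $T^{-1/8}/4$.

Fix $g\in A$ and put $b=\langle g-e,x_t\rangle$. For every $z\in x_t+K_t$,
$$|\langle g,z\rangle-b-\langle e,z\rangle|=|\langle g-e,z-x_t\rangle|\le\kappa.$$
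With probability $\kappa/10$, the threshold $\tau$ falls in $(b+2\kappa,b+3\kappa]\subseteq[-5,5]$. In that case $H_t(g)>b+3\kappa\ge\tau$, so the agent is accepted. His report then satisfies $\langle e,z_t\rangle\ge\tau-b-\kappa>\kappa$. ∎

*Proof of Theorem 4.1.* The bound is trivial if $T<256$ or $p=1$, so assume otherwise. Then $1/\kappa\le T^{1/4}$ and $\eta=\sqrt{J/(VT)}$. Write $\phi_t=\Pr_\xi[D_t>\kappa]$. Since $\kappa/s=\gamma\sqrt{\ln T}/16$, inequality (3) gives $\phi_t\le2\psi_t$.

*Step 1: the comparator's cell.* Fix $\alpha^*=(w^*,\theta^*)$ and a grid threshold $\theta^\circ$ within $\kappa$ of $\theta^*$. Follow the cell with threshold $\theta^\circ$ whose region contains $w^*$. Let $w_t$ be its center at the start of round $t$, and let $e_t=w^*-w_t$.

The center moves in round $t$ exactly when $|\langle e_t,z_t\rangle|>\kappa$. Projection onto $B$ does not increase the distance to $w^*$, so a move gives
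$$\|e_{t+1}\|^2\le\|e_t\|^2-2\kappa|\langle e_t,z_t\rangle|+\kappa^2\le\|e_t\|^2-\kappa^2.$$
Hence $\|e_t\|\le1$ always, there are at most $\kappa^{-2}$ moves, and this cell is never discarded.

*Step 2: exponential weights.* Let $W_t$ be the total weight at the start of round $t$, and let $q_t$ be the normalized weights. Splitting and discarding do not increase the total. Since $e^u\le1+u+u^2$ for $u\le1$,
$$\ln(W_{t+1}/W_t)\le-\eta\langle q_t,\hat\ell_t\rangle+\eta^2\langle q_t,\hat\ell_t^{\,2}\rangle.$$
The final weight of the comparator's cell is at least
$$\frac\kappa5\Big(1-\frac2T\Big)^TT^{-1/\kappa^2}\,e^{-\eta\sum_t\hat\ell_t(w_t,\theta^\circ)}\ \ge\ e^{-J-\eta\sum_t\hat\ell_t(w_t,\theta^\circ)}.$$
Comparing the two bounds gives
$$\sum_t\langle q_t,\hat\ell_t\rangle\le\sum_t\hat\ell_t(w_t,\theta^\circ)+\frac J\eta+\eta\sum_t\langle q_t,\hat\ell_t^{\,2}\rangle.\tag{5}$$
The cells and weights of round $t$ are determined by the past, so Lemma B.2 yields
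$$\mathbb E\sum_t\big(\langle q_t,\bar\ell_t\rangle-\bar\ell_t(w_t,\theta^\circ)\big)\le\frac J\eta+2\eta VT+2\beta T=5\sqrt{JVT}+4\sqrt T\le CpT.\tag{6}$$
The last step uses $JVT=20(pT)^2$.

*Step 3: bad rounds are rare.* Call round $t$ *bad* if $|\langle e_t,z\rangle|>4\kappa$ for some $z\in x_t+K_t$. This is determined by the past and agent $t$. By Lemma B.3, a bad round with $\phi_t\le1/8$ causes a move with conditional probability at least $p\kappa T^{-1/8}/40$. There are at most $\kappa^{-2}$ moves, and at most $8\sum_t\phi_t$ rounds have $\phi_t>1/8$. Therefore
$$\mathbb E[\#\text{bad rounds}]\le\frac{40T^{1/8}}{p\kappa^3}+8\,\mathbb E\sum_t\phi_t\le CpT+8\,\mathbb E\sum_t\phi_t.\tag{7}$$

*Step 4: returning to the true loss.* By (4), $\ell_t(\alpha)\le\bar\ell_t(\alpha)+\phi_t$ for every $\alpha$. Hence
$$\mathbb E_t\,\ell_t(\alpha_t)\le p+\langle q_t,\bar\ell_t\rangle+\phi_t.$$
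If round $t$ is not bad, then $|H_t(w_t)-H_t(w^*)|\le4\kappa$. If also $m_t(\alpha^*)\ge\gamma=8\kappa$, then $m_t(w_t,\theta^\circ)\ge3\kappa$, and (4) gives $\bar\ell_t(w_t,\theta^\circ)\le\phi_t$. So in every round
$$\bar\ell_t(w_t,\theta^\circ)\le\ell_t^\gamma(\alpha^*)+\phi_t+\mathbb 1\{t\text{ is bad}\}.$$
Combining these inequalities with (6) and (7) bounds the regret by $CpT+10\,\mathbb E\sum_t\phi_t$. This is the first claim.

The second claim follows because $20\psi_t\le\varepsilon/2$ once $\gamma\sqrt{\ln T}/16\ge\omega+\delta\sqrt{2\ln(40/\varepsilon)}$. ∎

### B.3 Smooth Adversaries and Kernels

*Proof of Theorem 4.2.* The bound is trivial unless $T\ge256$, $d/\sigma\le T^{1/3}$ and $\rho<\sigma$, so assume all three.

Every classifier agrees on $B$ with one that has $\|w\|=1$ and $|\theta|\le2$. Let $r=\sigma/T$, and let $\mathcal N$ be the product of $r$-nets of the unit sphere and of $[-2,2]$. We can arrange that $J:=\ln|\mathcal N|\le(d+1)\ln(5T/\sigma)$. This is at most $Cd\ln T$, and also at most $T$.

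For $\alpha\in\mathcal N$, define $\ell_t^-(\alpha)=\mathbb 1\{m_t(\alpha)<-2r\}$. Rounding to the net changes margins by at most $2r$, so
$$\min_{\alpha\in\mathcal N}\sum_t\ell_t^-(\alpha)\le\min_\alpha\sum_t\ell_t(\alpha).\tag{8}$$

The learner probes with probability $p$. Otherwise she samples from exponential weights on $\mathcal N$, with rate $\eta=\sqrt{J/(VT)}\le1$. Let $\mathbb E'_t$ denote expectation given the past and $(y_t,c_t)$. Suppose that, for all $\alpha\in\mathcal N$, her estimates satisfy
$$|\eta\hat\ell_t|\le1,\qquad\mathbb E_t'\hat\ell_t^{\,2}\le2V,\qquad\mathbb E'_t[\ell_t-\hat\ell_t]\le b_1,\qquad\mathbb E_t'[\hat\ell_t-\ell_t^-]\le b_2,$$
with $V\ge1$. Put $Y_t=\hat\ell_t-\ell^-_t$. Then $\eta Y_t\le1$ and $\mathbb E_t'Y_t^2\le6V$, so $\mathbb E'_te^{\eta Y_t}\le\exp(\eta b_2+6\eta^2V)$. Iterating over $t$, summing over $\mathcal N$ and applying Jensen's inequality gives
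$$\mathbb E\max_{\alpha\in\mathcal N}\sum_tY_t(\alpha)\le\frac J\eta+b_2T+6\eta VT.$$
Inequality (5) now holds pathwise for every fixed point of $\mathcal N$. Apply it at the minimizer on the left of (8) and take expectations:
$$\mathcal R(T)\le(p+b_1+b_2)T+\frac{2J}\eta+8\eta VT=(p+b_1+b_2)T+10\sqrt{JVT}.\tag{9}$$
Under $\mathbb E_t'$, the margin $m_t(\alpha)$ has density at most $1/\sigma$ and is independent of $D_t$. We use this in two cases.

*Case 1: $\rho=\omega/\sqrt{\ln T}$.* Use Definition 4.1 with $p=T^{-1/6}$ and $\kappa=\sigma T^{-1/6}$, so that $V=10T^{7/12}/\sigma$. By (4) and (3),
$$\mathbb E'_t[\ell_t-\bar\ell_t]\le\Pr[\kappa-D_t<m_t\le0]\le\frac{2s\omega}\sigma,$$
$$\mathbb E'_t[\bar\ell_t-\ell_t^-]\le\Pr[-2r\le m_t<2\kappa+D_t]\le\frac{2r+2\kappa+2s\omega}\sigma.$$
By Lemma B.2, we may take $b_1$ and $b_2$ to be these bounds plus $\beta$. Since $4s\omega=8\rho$, inequality (9) becomes
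$$\mathcal R(T)\le\frac{8\rho T}\sigma+CT^{5/6}+C\sqrt{\frac{d\ln T}\sigma}\;T^{19/24},$$
which implies the claim.

*Case 2: $\rho=\delta$.* Take $p=0$ and $V=1$, and let $\hat\ell_t(\alpha)$ indicate that $\alpha$ misclassifies the observed point $z_t$. Whatever the report, $|\langle w,z_t\rangle-H_t(w)|\le2\delta$. Hence
$$\mathbb 1\{m_t<-2\delta\}\le\hat\ell_t\le\mathbb 1\{m_t\le2\delta\}.$$
We may take $b_1=2\delta/\sigma$ and $b_2=(2\delta+2r)/\sigma$. Then (9) gives $\mathcal R(T)\le4\delta T/\sigma+C\sqrt{dT\ln T}$. ∎

*Proof of Corollary 4.4.* Since $\Phi(B)$ is compact, there is a finite-rank orthogonal projection $P$ with $\|\Phi(z)-P\Phi(z)\|\le\gamma/2$ on $B$. Run Algorithm 1 with margin $\gamma/2$ on the features $P\Phi(z)$.

In that space, agent $t$ has true features $P\Phi(x_t)$ and manipulation set $P\Phi(x_t+K_t)-P\Phi(x_t)$, and (R1) and (R2) hold. His radius is at most $L\delta_t$. His width is at most $L\omega_t$, because by the Sudakov–Fernique inequality [23, Theorem 7.2.11] an $L$-Lipschitz map multiplies Gaussian width by at most $L$. Finally, replacing $w^*$ by $Pw^*$ changes every margin by at most $\gamma/2$. ∎

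## Appendix C Supplementary Material for Section 5

We use the following guarantee for EXP3 [3; 9, Theorem 3.1]. With $N$ arms and a fixed sequence of at most $T$ loss vectors with entries in $[0,1]$, its expected regret is at most $\sqrt{2TN\ln N}$.

### C.1 Proof of Theorem 5.1

*Upper bounds.* Put
$$b=\sqrt{2\ln(24/\varepsilon)},\qquad s_0=\frac{2\gamma}{\omega+2b+1},\qquad N=\Big\lceil\frac{24}{s_0}\,e^{1/(2s_0^2)}\ln\frac3\varepsilon\Big\rceil.$$
Draw $N$ independent classifiers with $g\sim N(0,s_0^2I)$ and $\tau\sim\mathrm{Unif}[-3,3]$, and run EXP3 on them.

Fix an oblivious sequence with widths at most $\omega$ and a comparator $(w^*,\theta^*)$. If $z^*_t\in x_t+K_t$ attains $H_t(w^*)$, then
$$s_0\langle\xi,z_t^*\rangle\le H_t(w^*+s_0\xi)-H_t(w^*)\le s_0H_t(\xi).$$
We have $\mathbb EH_t(\xi)=\omega_t$. By (F1), the middle term leaves the interval $[-s_0b,\ s_0(\omega+b)]$ with probability at most $2e^{-b^2/2}=\varepsilon/12$.

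Let $A$ be the set of $g$ for which $H_t(g)-H_t(w^*)$ leaves this interval in at most $\varepsilon T/3$ rounds. By Markov's inequality, $\Pr[w^*+s_0\xi\in A]\ge3/4$. Suppose that $g\in A$ and
$$\theta^*-\gamma+s_0(\omega+b)<\tau\le\theta^*+\gamma-s_0b.$$
Then, outside those $\varepsilon T/3$ rounds, $(g,\tau)$ is correct whenever the comparator has margin at least $\gamma$.

The allowed range of $\tau$ has length $s_0$ and lies in $[-3,3]$. By Lemma B.1, each draw has both properties with probability at least $(s_0/24)e^{-1/(2s_0^2)}$. So all $N$ draws fail with probability at most $\varepsilon/3$. For $T\ge18\varepsilon^{-2}N\ln N$, the regret of EXP3 is at most $\varepsilon T/3$, and hence $\mathcal R_\gamma(T)\le\varepsilon T$. For fixed $\gamma$ and $\varepsilon$, this proves
$$\ln T^*(\mathcal W_\omega)\le(1+o(1))\,\frac{\omega^2}{8\gamma^2}$$
in every dimension. The upper bounds in (b) and (c) follow, because the widths there are at most $\delta\sqrt{2\ln2k}$ and $\omega(K)+1$.

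*Lower bounds.* Parts (a) and (c) follow from Theorem 3.2. For (b), fix $\nu\in(0,1)$ small enough that $a=2\gamma(1+\nu)\le\delta$. Let $K$ be the convex hull of $k-1$ coordinate levers of length $\delta$. All sets in the construction of Section A.1 then belong to $\mathcal L_{k,\delta}$. By (1), Lemma A.2 applies for large $k$.

Let $\lambda=(1-\nu)\sqrt{2\ln k}$. Since $h_K(\xi)=\delta\max_{i<k}|\xi_i|$, inequality (2) gives
$$\mu\le e^{-\nu^2(k-1)/10}+\Pr\Big[\max_{i<k}|\xi_i|\le\lambda\Big]+\Pr\big[(1+\nu)a|\xi'_1|\ge\delta\lambda\big].$$
We have $\Pr[|\xi_1|>\lambda]=k^{-(1-\nu)^2+o(1)}$, so the second term is at most $\exp(-k^{1-(1-\nu)^2+o(1)})$. The first two terms thus decay faster than every power of $k$. The third is at most
$$2\,k^{-\frac{(1-\nu)^2}{(1+\nu)^4}\cdot\frac{\delta^2}{4\gamma^2}}.$$
Apply Lemma A.2, let $k\to\infty$, and then let $\nu\to0$. ∎

### C.2 Proof of Theorem 5.2

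Let $\kappa=\gamma/8$, $s=2/\sqrt{\ln T}$, $p=T^{-1/4}$ and $N=\lceil T^{1/4}\rceil$. Draw independent *anchors* $g_1,\dots,g_N\sim N(0,s^2I)$, and put $M=2+\max_i\|g_i\|$. By (F1), $\mathbb EM\le C\sqrt d$. Let $\alpha^*=(w^*,\theta^*)\in B\times[-2,2]$ attain $\mathrm{OPT}_\gamma$.

*Step 1: convex surrogates.* For an anchor $g$, define
$$f_t^g(w,\theta)=\big[4\kappa-y_t(\langle w,x_t\rangle+h_t(g)-\theta)\big]_++\big[h_t(g-w)-2\kappa\big]_++\big[h_t(w-g)-2\kappa\big]_+.$$
This function is convex in $(w,\theta)$. Suppose that $\ell_t(w,\theta)=1$, so that $m_t(w,\theta)\le0$, and put $a=h_t(y_t(g-w))$. Subadditivity gives $y_t(\langle w,x_t\rangle+h_t(g)-\theta)\le a$. Hence $f_t^g\ge[4\kappa-a]_++[a-2\kappa]_+\ge2\kappa$.

Let $\bar f^g_t(\alpha)$ be the average of $f_t^g$ over the ball of radius $\kappa/2$ around $\alpha$ in $\mathbb R^{d+1}$. It is convex, and Jensen's inequality gives
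$$\bar f_t^g\ge f_t^g\ge2\kappa\,\ell_t.\tag{10}$$

*Step 2: one surrogate is small at the comparator.* Let $g=w^*+s\xi$, and let $\alpha=(w,\theta)$ be within $\kappa/2$ of $\alpha^*$. Since $\delta_t\le2$, we have $h_t(\pm(g-w))\le D_t+\kappa$. The first term of $f_t^g(\alpha)$ is at most $[5\kappa+D_t-m_t(\alpha^*)]_+$, and $m_t(\alpha^*)\ge-3$ always. Therefore
$$\bar f_t^g(\alpha^*)\le4\ell_t^\gamma(\alpha^*)+3(D_t-\kappa)_+.$$
By assumption $s\omega_t\le\kappa$. Integrating the tail bound in (3) gives
$$\mathbb E_\xi(D_t-\kappa)_+\le\sqrt{2\pi}\,s\delta_t\psi_t\le2\pi s\omega_t\psi_t\le2\pi\kappa\psi_t.$$
By Markov's inequality, with probability at least $3/4$ this $g$ satisfies
$$\sum_t\bar f_t^g(\alpha^*)\le4\,\mathrm{OPT}_\gamma+24\pi\kappa\sum_t\psi_t.\tag{11}$$
By Lemma B.1, the probability that no anchor satisfies (11) is at most $\exp(-T^{1/8}/4)\le C/T$.

*Step 3: estimating a surrogate from one report.* Fix an anchor and a point within $\kappa/2$ of $B\times[-2,2]$. At this point, each of the three terms of $f^g_t$ has the form $G(x_t,y_t,H_t(u))$ for a known vector $u\in\{g,\ g-w,\ w-g\}$ with $\|u\|\le M$. The function $G$ is known. In its last argument, on $[-M,M]$, it is $1$-Lipschitz and bounded by $5M$.

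Deploy $(u,\tau)$ with $\tau\sim\mathrm{Unif}[-M,2M]$. If the agent is accepted, output $0$. Otherwise $x_t$ is revealed, and we output $3M\chi(\tau)$, where
$$\chi(\tau)=\begin{cases}-\partial_\tau G(x_t,y_t,\tau),&\tau\le M,\\ G(x_t,y_t,M)/M,&\tau>M.\end{cases}$$
The mean of the output is $\int_{H_t(u)}^{2M}\chi(\tau)\,d\tau=G(x_t,y_t,H_t(u))$. Choosing one of the three terms uniformly and multiplying by $3$ gives an unbiased estimate of $f_t^g$ at the point, bounded by $45M$.

By the gradient identity of [13], for $\zeta$ uniform on the unit sphere of $\mathbb R^{d+1}$,
$$\nabla\bar f_t^g(\alpha)=\frac{2(d+1)}\kappa\,\mathbb E\big[f_t^g(\alpha+\kappa\zeta/2)\,\zeta\big].$$
One round therefore yields an unbiased estimate of this gradient, of norm at most $CdM/\kappa$.

*Step 4: the learner.* For each anchor $i$, run projected online gradient descent for the functions $\bar f_t^{g_i}$ on $B\times[-2,2]$, with iterates $\alpha_t^i$. With probability $p$, a round is used for exploration. The learner then picks $i$ uniformly and feeds that copy the gradient estimate from Step 3, multiplied by $N/p$. All other gradient estimates are zero. In the remaining rounds, she uses EXP3 with the $0$–$1$ loss to choose among $\alpha_t^1,\dots,\alpha_t^N$. This takes $O(dN)$ operations per round.

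Condition on the anchors. Each copy receives unbiased gradients with second moment at most $\Gamma^2=C(N/p)(dM/\kappa)^2$. On a set of diameter at most $5$, gradient descent with step $5/(\Gamma\sqrt T)$ has expected regret at most $5\Gamma\sqrt T$ against any fixed point [25, 13]. So, by (10), an anchor $i$ satisfying (11) has
$$\mathbb E\sum_t\ell_t(\alpha_t^i)\le\frac{2}{\kappa}\mathrm{OPT}_\gamma+12\pi\sum_t\psi_t+\frac{CdM}{\kappa^2}\,T^{3/4}.$$

Given the anchors and all the exploration randomness, the iterates are fixed. So EXP3 faces a fixed loss sequence and adds at most $\sqrt{2TN\ln N}\le CT^{3/4}$ mistakes. Exploration adds $pT=T^{3/4}$, and the event that no anchor satisfies (11) adds at most $C$. Averaging over the anchors and using $\mathbb EM\le C\sqrt d$ completes the proof. ∎
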